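# Generalized maximum likelihood versus empirical Bayes for regularized system identification: finite-sample equivalence and sharp rates

Claude

*Autonomous unpublished manuscript*

**Abstract—** The generalized maximum likelihood (GML) estimator tunes a kernel without knowing the noise variance. Zhang, Chen and Mu showed that, for a fixed model order $n$, it has the same limit as the empirical Bayes (EB) estimator with the least squares noise variance (EBLS). We prove three quantitative equivalence theorems. The first two assume Gaussian noise, compare GML with EB at the true noise variance, and allow $n$ to exceed the sample size $N$. The first is a finite-sample bound for arbitrary inputs and the TC, DC and SS kernels, under caps on their decay and correlation parameters. The second treats the unrestricted TC kernel, persistently exciting inputs, stable rational systems with infinite impulse response, and orders from $\log^6N$ to a power of $N$ above one. It shows that the hyper-parameters differ by exactly $N^{-1/2+o(1)}$ in probability, and that EBLS is farther from EB when $N-n$ is a smaller power of $N$. The third shows that, for fixed $n$ and a nondegenerate limit, GML and EBLS differ by $O(N^{-2})$ almost surely, with an explicit leading constant.

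**Index Terms—** Regularized system identification, generalized maximum likelihood, empirical Bayes, noise variance estimation, finite-sample bounds.

## I. Introduction

Kernel-based regularization [1], [2] is now a standard way to estimate impulse responses. It uses a model of high order and controls its complexity through a few hyper-parameters. Research on the method has addressed kernel design [3], efficient implementation [4], [5], and asymptotic theory.

The asymptotic theory of the empirical Bayes (EB) estimator covers almost sure convergence [6], convergence in distribution [7], and excess mean squared error [8]. These works fix the model order $n$ as the sample size $N$ grows. The noise variance is either known or estimated by least squares (LS), which gives the EBLS estimator. Its joint estimation with the hyper-parameters is set aside in [7, Remark 3].

The generalized maximum likelihood (GML) estimator [9] performs this joint estimation. The closest work to ours is that of Zhang, Chen and Mu [10]. Their Theorem 1 states that GML and EBLS have the same almost sure limit when $n$ is fixed, the normalized Gram matrix has a positive definite limit, and the limiting criterion has isolated interior minimizers. It gives no rate. It also leaves a striking simulation in [10] unexplained: with as many parameters as data, EBLS breaks down, while GML matches EB with the true variance. Joint variance estimation with $n$ proportional to $N$ is analyzed in [11], [12], but for the ridge kernel and regression matrices with independent entries.

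In this paper, we strengthen the theorem of [10] in three directions.

1. For Gaussian noise, we bound the difference between the GML and EB fits at finite $N$, for any input. No identifiability condition is needed. The kernel is TC, DC or SS, with mild caps on the DC and SS shape parameters. Its time constant or the model order is at most $T$, and the result can fail when $T$ is proportional to $N$.
2. For the unrestricted TC kernel, Gaussian noise, persistently exciting inputs and rational systems with infinite impulse response, we find the exact exponent of the distance between the GML and EB hyper-parameters. The admissible orders include $n=N$. We also separate GML from EBLS, a question raised at the end of [10].
3. In the setting of [10], with a unique nondegenerate limit, we compute the leading term of the difference between GML and EBLS.

Several ideas in the proofs are borrowed. Localizing a likelihood by Hellinger affinities and brackets is classical [13]. Deriving spectral decay from shift structure is in the spirit of [14]. Perturbing a Gaussian vector to study its optimizers is a known device [15], and near-maximizers of Gaussian processes are studied in [16], [17]; we need a version for criteria quadratic in the noise. The stationarity identity for the kernel scale appears in [18].

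Sections II and III define the estimators. Section IV states the results, Section V illustrates their sharpness, and Section VI concludes. All proofs are in the Appendix.

## II. Regularized least squares estimators

We observe a stable causal linear system with impulse response $\{g_j^0\}$ and input $\{u_t\}$ at times $t=1,\dots,N$. In vector form,
$$Y=f+V,\tag{1}$$
where $f$ is the noise-free output and the entries of $V$ have variance $\sigma^2>0$. The input is deterministic; a random input independent of the noise is covered by conditioning.

The finite impulse response (FIR) model of order $n$ has the known regression matrix $\Phi=[u_{t-j}]\in\mathbb R^{N\times n}$. We write $\theta_0=[g_1^0,\dots,g_n^0]^\top$. The model is exact when $f=\Phi\theta_0$.

Let $P(\eta)$, $\eta\in\Omega$, be the kernel matrix divided by the noise variance, denoted $\overline P$ in [10]. The regularized least squares estimator is
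$$\widehat\theta(\eta)=P\Phi^\top Q^{-1}Y,\qquad Q=I+K,\qquad K=\Phi P\Phi^\top.\tag{2}$$
Its fitted output is $HY$, where $H=I-Q^{-1}$. The tuned-correlated (TC), diagonal correlated (DC) and stable spline (SS) kernels are
$$\begin{aligned}
\text{TC}:&\quad P_{ij}=c\,\alpha^{\max(i,j)},\\
\text{DC}:&\quad P_{ij}=c\,\alpha^{(i+j)/2}\rho^{|i-j|},\\
\text{SS}:&\quad P_{ij}=c\big(\alpha^{i+j+\max(i,j)}/2-\alpha^{3\max(i,j)}/6\big),
\end{aligned}\tag{3}$$
with $c\ge0$, $0\le\alpha\le1$ and $|\rho|\le1$. All three satisfy $P_{i+1,j+1}=\beta P_{ij}$, where $\beta=\alpha$ for TC and DC, and $\beta=\alpha^3$ for SS.

## III. Review of the EB and GML hyper-parameter estimators

With $q(\eta)=Y^\top Q^{-1}Y$ and $\ell(\eta)=\log\det Q$, the criteria are
$$\begin{aligned}
\mathscr C_{\rm eb}(\eta,s)&=q/s+N\log s+\ell,\\
\mathscr C_{\rm gml}(\eta)&=N\log(q/N)+\ell=\min_{s>0}\mathscr C_{\rm eb}(\eta,s)-N.
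\end{aligned}\tag{4}$$
They define three estimators.

- $\widehat\eta_{\rm eb}$ minimizes $\mathscr C_{\rm eb}(\cdot,\sigma^2)$ and so uses the true variance.
- $\widehat\eta_{\rm gml}$ minimizes $\mathscr C_{\rm gml}$. Its variance estimate is $\widehat\sigma^2_{\rm gml}=q(\widehat\eta_{\rm gml})/N$.
- $\widehat\eta_{\rm ebls}$ minimizes $\mathscr C_{\rm eb}(\cdot,\widehat\sigma^2_{\rm ls})$, where $\widehat\sigma^2_{\rm ls}=\|Y-\Phi\widehat\theta^{\rm ls}\|^2/(N-n)$ and $\widehat\theta^{\rm ls}$ is the LS estimator. It requires $\operatorname{rank}\Phi=n<N$.

The corresponding estimates (2) are $\widehat\theta_{\rm eb}$, $\widehat\theta_{\rm gml}$ and $\widehat\theta_{\rm ebls}$. Any measurable choice of minimizers is allowed. If an EB or GML infimum is not attained, we take a point within $1/N$ of it, or an arbitrary point if it is $-\infty$.

## IV. Main results

### A. Arbitrary inputs

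When $n\ge N$, LS may leave no residual from which to estimate $\sigma^2$. GML can still separate signal from noise if $K$ cannot imitate a multiple of the identity. The following proposition ensures this for every input.

**Proposition 1:** For the kernels (3), the eigenvalues $k_1\ge\dots\ge k_N$ of $K$ satisfy $k_{i+3}\le\beta k_i$ for $i\le N-3$.

To exploit it, we introduce three assumptions.

**Assumption 1:** $V\sim\mathcal N(0,\sigma^2I)$ and $N\ge2$.

**Assumption 2:** The kernel is one of (3), and $\Omega$ is a nonempty closed subset of its domain. On $\Omega$, we have $|\rho|\le1-1/N$ for DC and $\alpha\le e^{-1/N}$ for SS.

**Assumption 3:** For an integer $T\ge1$, either $n\le T$, or $\alpha\le e^{-1/T}$ on $\Omega$.

The input and the system enter the bounds only through
$$D=\log(Nn)+\inf_{\eta\in\Omega}R(\eta),\qquad R=\frac{f^\top Q^{-1}f}{\sigma^2}+\ell-\operatorname{Tr}H.\tag{5}$$
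Here $R/2$ is the Kullback–Leibler divergence of $\mathcal N(f,\sigma^2I)$ from $\mathcal N(0,\sigma^2Q)$.

**Theorem 1:** There is an absolute constant $C$ with the following property. Suppose that Assumptions 1–3 hold and $D+T\le N/C$. Then, on an event $\mathcal E$ of probability at least $1-N^{-4}$,
$$\Big|\widehat\sigma^2_{\rm gml}-\frac{\|V\|^2}{N}\Big|\le C\sigma^2\frac{\sqrt{D(D+T)}}{N},\tag{6a}$$
$$\mathscr C_{\rm eb}(\widehat\eta_{\rm gml},\sigma^2)-\inf_{\Omega}\mathscr C_{\rm eb}(\cdot,\sigma^2)\le CD\sqrt{\frac{D+T}{N}}.\tag{6b}$$
Moreover,
$$\mathbb E\big[1_{\mathcal E}\|\Phi(\widehat\theta_{\rm gml}-\widehat\theta_{\rm eb})\|\big]\le C\sigma D\Big(\frac{D+T}{N}\Big)^{1/4}.\tag{6c}$$

The norm in (6c) is not divided by $\sqrt N$. On this scale, estimating a single parameter already costs an error of order $\sigma$.

**Corollary 1:** Let $\sigma$ be fixed, $g_j^0=O(\varrho^j)$ with $\varrho<1$, and $\|f-\Phi\theta_0\|=O(1)$. Let $n$ and $\|\Phi\|$ grow at most polynomially in $N$. Suppose that the kernel is one of (3) and that $\Omega$ contains a fixed point with $c>0$, $\varrho^2<\beta<1$ and, for DC, $|\rho|<1$. Then $D=O(\log^2N)$. If Assumptions 1–3 also hold with $T=o(N/\log^8N)$, then $\|\Phi(\widehat\theta_{\rm gml}-\widehat\theta_{\rm eb})\|\to0$ in probability, and
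$$\sqrt N(\widehat\sigma^2_{\rm gml}-\sigma^2)\xrightarrow{d}\mathcal N(0,2\sigma^4).\tag{7}$$

The variance in (7) is the Cramér–Rao bound for the case where $f$ is known.

### B. Hyper-parameters at high model order

With an exciting input, the data themselves enforce the cap on $\alpha$, and the hyper-parameters can be compared directly.

**Assumption 4:** The noise variance, input sequence and system are fixed, and the following hold.

(i) There are $b\in(0,1)$ and a covariance sequence $\{r_j\}$, with spectral density bounded above and away from zero, such that for all large $N$
$$\Big|\frac1N\sum_{t=1}^Nu_{t-i}u_{t-j}-r_{i-j}\Big|\le N^{-b},\qquad0\le i,j\le N^2.$$

(ii) The system is stable and rational, infinitely many $g_j^0$ are nonzero, and $\|f-\Phi\theta_0\|=O(1)$.

(iii) $\log^6N\le n\le N^a$ for some $1\le a<1+b$.

A zero-mean stationary Gaussian input with such a spectral density satisfies (i) almost surely for every $b<1/2$, by the tail bound for Gaussian quadratic forms and the Borel–Cantelli lemma. Both test inputs of [10] are of this type.

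We use the distance $d(\eta,\eta')=|\log(c/c')|+|\log(\alpha/\alpha')|$, set to $\infty$ if a coordinate vanishes.

**Theorem 2:** Suppose that Assumptions 1 and 4 hold, and use the TC kernel with $\Omega=[0,\infty)\times[0,1]$. Then (7) holds. For every $\kappa>0$, with probability tending to one, the EB and GML infima are attained and
$$N^{-1/2-\kappa}\le d(\widehat\eta_{\rm gml},\widehat\eta_{\rm eb})\le N^{-1/2+\kappa},\tag{8a}$$
$$\|\widehat\theta_{\rm gml}-\widehat\theta_{\rm eb}\|\le N^{-1+\kappa}.\tag{8b}$$
If also $f=\Phi\theta_0$ and $\operatorname{rank}\Phi=n<N$, then with probability tending to one every EBLS minimizer satisfies
$$d(\widehat\eta_{\rm ebls},\widehat\eta_{\rm eb})\ge(N-n)^{-1/2}N^{-\kappa}.\tag{8c}$$

The exponent for GML is therefore the same below and above $n=N$. If $N-n\le N^{1-\varepsilon}$ for some $\varepsilon>0$, the EBLS hyper-parameters are farther from those of EB by a power of $N$.

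### C. Fixed model order

We return to the setting of [10], with general noise and a general kernel $P(\eta)=cP_1(\lambda)$, $\eta=(c,\lambda)$. The limiting criterion there is $\overline W(\eta)=\sigma^{-2}\theta_0^\top P^{-1}\theta_0+\log\det P$.

**Assumption 5:**

(i) The order $n$ is fixed, $f=\Phi\theta_0$, and $\Phi^\top\Phi/N\to\Sigma\succ0$. The noise is independent and identically distributed with zero mean and variance $\sigma^2$.

(ii) $P$ is positive definite and twice continuously differentiable near an interior minimizer $\eta^*=(c^*,\lambda^*)$ of $\overline W$, at which the Hessian is nonsingular.

(iii) $\widehat\eta_{\rm gml}$ and $\widehat\eta_{\rm ebls}$ are exact minimizers and tend to $\eta^*$ almost surely.

Part (iii) is the conclusion of [10, Theorem 1] when the minimizer of $\overline W$ is unique.

**Theorem 3:** Suppose that Assumption 5 holds. With $P_*=P(\eta^*)$, let
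$$\vartheta=\sigma^{-2}\theta_0^\top P_*^{-1}\Sigma^{-1}P_*^{-1}\theta_0-\operatorname{Tr}(P_*^{-1}\Sigma^{-1}).$$
Then, almost surely,
$$N^2(\widehat\sigma^2_{\rm gml}-\widehat\sigma^2_{\rm ls})\to\sigma^2\vartheta,\qquad N^2(\widehat c_{\rm gml}-\widehat c_{\rm ebls})\to-c^*\vartheta,\tag{9a}$$
$$\widehat\lambda_{\rm gml}-\widehat\lambda_{\rm ebls}=O(N^{-3}),\qquad\widehat\theta_{\rm gml}-\widehat\theta_{\rm ebls}=O(N^{-3}).\tag{9b}$$

## V. Analytical illustration

### A. The role of the time constant

When $D=O(\log^2N)$, the bound (6c) vanishes for $T=o(N/\log^8N)$. Only the logarithmic factor in this range can be improved.

**Proposition 2:** Let Assumption 1 hold with fixed $\sigma$, $f=0$, $n=N$ and a unit impulse input at time zero. Use the DC kernel with $\rho=0$, $\alpha=e^{-1/T}$ and $c\ge0$ free. Let $T=\lfloor\tau N\rfloor$, with $\tau>0$ fixed and sufficiently small. Then $D=2\log N$, but $\|\Phi(\widehat\theta_{\rm gml}-\widehat\theta_{\rm eb})\|$ does not tend to zero in probability.

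### B. The ridge kernel

For $P=cI$ and $\theta_0\ne0$, we have $c^*=\|\theta_0\|^2/(n\sigma^2)$ and
$$c^*\vartheta=n\,\frac{\theta_0^\top\Sigma^{-1}\theta_0}{\|\theta_0\|^2}-\operatorname{Tr}\Sigma^{-1}.$$
Unless $\Sigma$ is a multiple of $I$, this is nonzero for almost every $\theta_0$. The order $N^{-2}$ in Theorem 3 is then exact.

## VI. Concluding remark

Under the stated conditions, GML reproduces EB with the true noise variance even when the order exceeds the sample size. It agrees with EBLS to order $N^{-2}$ at fixed order, and the two separate as $n$ approaches $N$. Theorems 1 and 2 rely on Gaussian noise, and we do not claim that the exponent $1/4$ in (6c) is optimal.

## Appendix

Except in Part G, we divide $Y$ by $\sigma$ and so take $\sigma=1$. We write $x\lesssim y$ for $x\le Cy$; in Parts B and C the constants are absolute. Subscripts $e$ and $g$ denote evaluation at $\widehat\eta_{\rm eb}$ and $\widehat\eta_{\rm gml}$. Put
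$$\hat s=\widehat\sigma^2_{\rm gml},\qquad L=\log(Nn),\qquad\Delta=\|(H_g-H_e)Y\|,$$
and let $\mathcal G$ be the left side of (6b).

### A. Proof of Proposition 1

For $x\in\mathbb R^N$ with $x_N=0$, let $x^+=(0,x_1,\dots,x_{N-1})^\top$ and $z_j=\sum_tu_{t-j}x_t$. Then $\Phi^\top x=(z_1,\dots,z_n)^\top$ and $\Phi^\top x^+=(z_0,\dots,z_{n-1})^\top$. Under the three constraints $x_N=z_0=z_n=0$, we get $\|x^+\|=\|x\|$ and $(x^+)^\top Kx^+=\beta x^\top Kx$.

Impose these constraints on the span of the eigenvectors for $k_i,\dots,k_N$. The shifted subspace has dimension at least $N-i-2$, and its Rayleigh quotients are at most $\beta k_i$. The Courant–Fischer theorem gives the claim. ∎

### B. Four lemmas

Assumptions 1 and 2 hold throughout this part. For $\Xi\succ0$ with eigenvalues $\mu_i$, define
$$\Lambda(\Xi)=Y^\top\Xi^{-1}Y+\log\det\Xi-\|V\|^2,$$
$$B(\Xi)=f^\top(I+\Xi)^{-1}f+\sum_i\psi(\mu_i),\qquad\psi(\mu)=\log\frac{(1+\mu)^2}{4\mu}.$$
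Thus $\Lambda(sQ)=\mathscr C_{\rm eb}(\eta,s)-\|V\|^2$. The formula for the Hellinger affinity of two Gaussian laws reads
$$\mathbb Ee^{-\Lambda(\Xi)/4}=e^{-B(\Xi)/4}.\tag{10}$$
The function $\psi(e^x)=2\log\cosh(x/2)$ is 1-Lipschitz, at least $|x|-2$, and comparable to $\min(x^2,|x|)$.

For $\mu\ge1$, comparing derivatives gives $\psi(\mu)\le\log\mu-1+1/\mu\le2\psi(\mu)$. Also $-\log(1-h)-h\ge h^2/2$ on $[0,1)$. Hence
$$B(Q)\le R\le2B(Q),\qquad\|H\|_F^2\le2R,\qquad\|Q^{-1}f\|^2\le R.\tag{11}$$
Expanding $Y=f+V$ gives
$$\Lambda(Q)=R+2V^\top Q^{-1}f-(V^\top HV-\operatorname{Tr}H).\tag{12}$$

Let $\mathbf 1_j\in\mathbb R^n$ have ones in its first $j$ entries and zeros elsewhere. The TC kernel has the familiar representation
$$P=\sum_{j=1}^np_j\mathbf 1_j\mathbf 1_j^\top,\qquad p_j=c\alpha^j(1-\alpha)\ \ (j<n),\qquad p_n=c\alpha^n.\tag{13}$$

**Lemma 1:** Let $A\ge1$ and $0<\varepsilon\le1$. The pairs $(s,\eta)$ for which $\Xi=sQ(\eta)$ has spectrum in $[e^{-A},e^A]$ split into at most $(ANn/\varepsilon)^C$ classes, such that $\Xi\preceq e^\varepsilon\Xi'$ for any two members of a class.

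*Proof:* For DC and SS, $P_{ij}=c\beta^{(i+j)/2}J^0_{ij}$, where $J^0_{ij}$ is $\rho^{|i-j|}$ or $\alpha^{|i-j|/2}/2-\alpha^{3|i-j|/2}/6$, respectively. For DC, the symbol of this Toeplitz matrix is at least $(1-|\rho|)/2$. For SS, put $\alpha=e^{-2\gamma}$. Poisson summation gives the symbol
$$\sum_{l\in\mathbb Z}\frac{8\gamma^3}{(\gamma^2+\omega_l^2)(9\gamma^2+\omega_l^2)}\gtrsim\min(\gamma,1)^3,\qquad\omega_l=\omega+2\pi l,$$
and $J^0=I/3$ at $\alpha=0$. For TC, use (13) and put $J^0=I$.

In every case we can therefore write $\Xi=UWJWU^\top$, with the following factors.

- $U$ is independent of $(s,\eta)$ and has at most $n'=N+n$ columns, all of unit length. They come from $I_N$ and from the nonzero columns of $\Phi$ (for TC, the nonzero $\Phi\mathbf 1_j$).
- $W=\operatorname{diag}(w_j)$, with $w_j\ge0$.
- $J$ is a principal submatrix of $\operatorname{diag}(I_N,J^0)$. By Assumption 2, $\chi^{-1}I\preceq J\preceq\chi I$ with $\chi=(Nn)^C$.

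Since $\Xi\succeq\chi^{-1}UW^2U^\top$, we have $w_j^2\le\chi e^A$. The $w_j^2$ and $J_{ij}$ are polynomials of degree $O(n)$ in $(s,c,\sqrt\alpha,\rho)$.

Let $\delta=\varepsilon/(5\chi n')$. Classify $(s,\eta)$ by the position of each $J_{ij}$ in a grid of mesh $\delta$ on $[-1,1]$, and of each $w_j^2$ in a geometric grid of ratio $e^\delta$ covering $[\delta^2e^{-A},\chi e^A]$. By Warren's theorem [19], [20], $m$ polynomials of degree at most $d_0$ in four real variables realize at most $(Cmd_0)^4$ sign vectors in $\{-1,0,1\}^m$. This bounds the number of classes as claimed.

Within a class, $J\preceq(1+\chi n'\delta)J'$ and $|w_j-w_j'|\le\delta(w_j'+e^{-A/2})$. For every $x$ it follows that
$$\|(W-W')U^\top x\|\le\delta(\sqrt\chi+\sqrt{n'})(x^\top\Xi'x)^{1/2}.$$
Hence $x^\top\Xi x\le(1+\chi n'\delta)(1+2\chi n'\delta)^2x^\top\Xi'x\le e^\varepsilon x^\top\Xi'x$. ∎

**Lemma 2:** On an event $\mathcal E_0$ of probability at least $1-N^{-5}$, we have $\|V\|^2\lesssim N+L$ and, for all $s>0$ and $\eta\in\Omega$,
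$$B(sQ)\le4\Lambda(sQ)+CL,\tag{14}$$
$$|V^\top Q^{-1}f|+|V^\top HV-\operatorname{Tr}H|+\|HV\|^2\lesssim R+L.\tag{15}$$

*Proof:* By [21, Lemma 1], for a fixed $Z\succeq0$,
$$\Pr\big(|V^\top ZV-\operatorname{Tr}Z|>2\|Z\|_F\sqrt x+2\|Z\|x\big)\le2e^{-x}.$$
Taking $Z=I$ gives the bound on $\|V\|^2$.

For an integer $j\ge1$, consider the shell $j-1\le B(sQ)<j$. Apply Lemma 1 with $A=j+2$ and $\varepsilon=1/N$. In each class meeting the shell, pick a representative $\Xi'$ in the shell, and put $\Xi''=e^{1/N}\Xi'$. Every member $\Xi$ of the class satisfies $\Xi\preceq\Xi''\preceq e^{2/N}\Xi$, so $\Lambda(\Xi)\ge\Lambda(\Xi'')-2$. Also $B(\Xi'')\ge(j-1)/2-1$. By (10) and Markov's inequality,
$$\Pr\big(\Lambda(\Xi'')\le j/4-C_1L\big)\le e^{1-j/16-C_1L/4}.$$
Summing over classes and shells proves (14) when $C_1$ is large enough.

For (15), take $s=1$ and the shells $j-1\le R<j$. Lemma 1 applies in the same way by (11). At a representative, (11), the Gaussian tail bound and the inequality above bound the left side of (15) by $C(j+x)$, with probability at least $1-5e^{-x}$. Take $x$ to be a large multiple of $j+L$ and sum.

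Within a class, $\pm(Q^{-1}-Q'^{-1})\preceq(2/N)Q'^{-1}$. Thus $\|H-H'\|\le2/N$ and $\|(Q^{-1}-Q'^{-1})f\|\le2\sqrt j/N$. Together with $\|V\|^2\lesssim N+L$, this extends the bound to the whole shell. ∎

On $\mathcal E_0$, both criteria are bounded below by (14). Also $\inf_\eta\Lambda(Q)\lesssim D$ by (12) and (15). Since GML minimizes $\Lambda(sQ)$ over both arguments, (14) and (11) give
$$R_e\lesssim D,\qquad B(\hat sQ_g)\lesssim D.\tag{16}$$

**Lemma 3:** Let $D+T\le N/C$, with $C$ large enough. Consider an outcome in $\mathcal E_0$ for which $n\le T$, or both estimates have $\alpha\le e^{-1/T}$. Then (6a) holds, and
$$|\hat s-1|\lesssim\sqrt{D/N},\qquad R_g\lesssim D,\qquad\ell_e+\ell_g\lesssim\sqrt{D(D+T)},$$
$$\mathcal G\le|1-\hat s|\,|\ell_g-\ell_e|+3/N.\tag{17}$$

*Proof:* Both estimates satisfy $k_{i+3T}\le k_i/2$, by Proposition 1 or because $\operatorname{rank}K\le T$.

Let $h=\lfloor N/2\rfloor\ge3T$, and let $\mu_i=\hat s(1+k_i)$ be the eigenvalues of $\hat sQ_g$. By (16), some $i\le h$ has $\psi(\mu_i)+\psi(\mu_{i+h})\lesssim D/N$. Both eigenvalues are then within $C\sqrt{D/N}$ of one. Since
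$$0\le\mu_{i+h}-\hat s=\hat sk_{i+h}\le\mu_i-\mu_{i+h},$$
the same is true of $\hat s$. In particular $\hat s\in[1/2,2]$, and
$$R_g\le2B(Q_g)\lesssim B(\hat sQ_g)+N\log^2\hat s\lesssim D.$$

For either estimate, at most $4\|H\|_F^2$ of the $k_i$ are at least one. The remaining $k_i$ sum to at most twice the sum of their $3T$ largest, hence to at most $4\sqrt{3T}\|H\|_F$. Thus $\ell\le R+\operatorname{Tr}H\lesssim D+\sqrt{TD}$. Since $N\hat s-\|V\|^2=\Lambda(Q_g)-\ell_g$, (6a) follows from (12) and (15).

Finally, (4) gives $\mathscr C_{\rm eb}(\widehat\eta_{\rm gml},\hat s)\le\mathscr C_{\rm eb}(\widehat\eta_{\rm eb},\hat s)+1/N$. Hence $q_g-q_e\le\hat s(\ell_e-\ell_g)+2/N$, which implies (17). ∎

The next lemma converts closeness of criterion values into closeness of fits, without a Hessian condition.

**Lemma 4:** Let $D\le N$. Let $\mathcal E\subset\mathcal E_0$ have probability at least $1-N^{-4}$, with $R_g\lesssim D$ on $\mathcal E$. Then
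$$\big(\mathbb E[1_{\mathcal E}\Delta]\big)^2\lesssim D\big(\mathbb E[1_{\mathcal E}\mathcal G]+1/N\big).$$

*Proof:* Write $\Lambda_\eta(V)$ for (12), and let $\Lambda_*=\inf_\eta\Lambda_\eta$. Choose $\eta_0$ with $R(\eta_0)\le D$. Since $-\|V\|^2\le\Lambda_*(V)\le\Lambda_{\eta_0}(V)$, we have $\mathbb E\Lambda_*(V)^2\lesssim N^2$.

Let $Z$ be an independent copy of $V$, and put $V_t=\sqrt{1-t^2}\,V+tZ$ for $0<t\le1$. Then $V_t$ has the law of $V$. The Cauchy–Schwarz inequality on $\mathcal E^c$ therefore gives
$$\mathbb E\big[1_{\mathcal E}(\Lambda_*(V_t)-\Lambda_*(V))\big]\ge-C/N.\tag{18}$$

Fix $V\in\mathcal E$, and with it both estimates. For either one, (15) gives
$$\begin{aligned}\mathbb E_Z\Lambda_\eta(V_t)&=R+2\sqrt{1-t^2}\,V^\top Q^{-1}f-(1-t^2)(V^\top HV-\operatorname{Tr}H)\\&\le\Lambda_\eta(V)+Ct^2D.\end{aligned}$$
The part of $\Lambda_e(V_t)-\Lambda_g(V_t)$ that is odd in $Z$ equals $2tZ^\top(H_g-H_e)(f+\sqrt{1-t^2}\,V)$. By the symmetry of $Z$ and the bound on $\|HV\|$ in (15),
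$$\mathbb E_Z|\Lambda_e(V_t)-\Lambda_g(V_t)|\ge2t\sqrt{2/\pi}\,(\Delta-Ct^2\sqrt D).$$
Now $\Lambda_*\le\frac12(\Lambda_e+\Lambda_g)-\frac12|\Lambda_e-\Lambda_g|$, so
$$\mathbb E_Z\Lambda_*(V_t)-\Lambda_*(V)\le\mathcal G+1/N+Ct^2D-t\sqrt{2/\pi}\,\Delta.$$
Combining this with (18) yields $t\,\mathbb E[1_{\mathcal E}\Delta]\lesssim e_0+t^2D$, where $e_0=\mathbb E[1_{\mathcal E}\mathcal G]+1/N$. By (12) and (15), $e_0\lesssim D$. We may therefore choose $t\asymp\sqrt{e_0/D}$. ∎

### C. Proof of Theorem 1

Take $\mathcal E=\mathcal E_0$. Lemma 3 gives (6a) and, through (17), also (6b). Inserting (6b) in Lemma 4 gives (6c). ∎

### D. Proof of Corollary 1

At the fixed point, the symbol bounds in Lemma 1 give $P\succeq C^{-1}\operatorname{diag}(\beta^j)$, uniformly in $n$. Here TC is DC with $\rho=\sqrt\alpha$. Hence
$$f^\top Q^{-1}f\le\|f-\Phi\theta_0\|^2+\theta_0^\top P^{-1}\theta_0=O(1).$$
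Since $k_1\le N^C$, Proposition 1 gives $\ell\le3\sum_{i\ge0}\log(1+k_1\beta^i)=O(\log^2N)$. This bounds $D$. The other claims follow from (6a), (6c) and the central limit theorem for $\|V\|^2$. ∎

### E. Proof of Theorem 2

Constants may now depend on the quantities in Assumption 4, and $N$ is large. Put $m=\lceil\log^3N\rceil$, $M=\lceil\log^5N\rceil<n$ and $b'=1+b-a>0$.

By Assumption 4(i), $\|\Phi\|^2\lesssim N+nN^{1-b}\lesssim N^{2-b'}$. Also, any set of at most $M+2$ input vectors with distinct lags in $[0,n]$, over $N$ or $N-1$ samples, has Gram matrix comparable to $NI$. Corollary 1 gives $D\lesssim\log^2N$.

Let $x_j=\Phi\mathbf 1_j$, $X=[x_1,\dots,x_M]$ and $\Gamma=X^\top X/N$. The $M\times M$ triangular matrix of ones has singular values in $[1/2,M]$, so $C^{-1}I\preceq\Gamma\preceq CM^2I$. By (13), $K=\sum_jp_jx_jx_j^\top$ with $p_1\ge\dots\ge p_{n-1}$. Writing $\delta_j=g_j^0-g_{j+1}^0$, we obtain
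$$k_j\gtrsim Np_j\quad(j\le M),\qquad\Big\|f-\sum_{j\le m}\delta_jx_j\Big\|\lesssim1.\tag{19}$$
In particular, $\|Y\|\lesssim\sqrt N$ on $\mathcal E_0$.

*Step 1: the data enforce the cap.* Suppose that $B(sQ(\eta))\lesssim\log^2N$. Fewer than $m$ eigenvalues of $sQ$ then exceed two. By (19), $s\le2$ and $sNp_m\lesssim1$.

Let $\nabla:\mathbb R^N\to\mathbb R^{N-1}$ take first differences, and let $\varphi_j=(u_{t-j})_{t=1}^{N-1}$. Then $\nabla x_j=\varphi_0-\varphi_j$. Let $y$ be the component of $\nabla f$ orthogonal to $\varphi_0$ and $\varphi_n$. Some fixed $\delta_j$ is nonzero, so (19) gives $\|y\|^2\gtrsim N$.

The vector $z=\nabla^\top y/\|y\|$ satisfies $\|z\|\le2$, $z^\top f=\|y\|$ and $z^\top x_n=0$. Consequently $z^\top Kz\le p_1\|\Phi\|^2$. By the Cauchy–Schwarz inequality,
$$N\lesssim(z^\top f)^2\le B(sQ)\,z^\top(I+sQ)z\lesssim(1+sp_1N^{2-b'})\log^2N.$$
Thus $sNp_1\gtrsim N^{b'}/\log^2N$. Since $\alpha^{m-1}=p_m/p_1$, we conclude that $\alpha\le e^{-1/m}$.

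By (16), this applies to both estimates on $\mathcal E_0$, so Lemma 3 holds with $T=m$. This proves (7). It also places both estimates in the deterministic set $\Omega_N=\{\eta:R(\eta)\le C_0\log^2N\}$, for a suitable $C_0$.

*Step 2: the structure of $\Omega_N$.* For $\eta\in\Omega_N$, Step 1 with $s=1$ gives $Np_1>1$, $Np_m\lesssim1$ and $\alpha\le e^{-1/m}$. For $j>M$, we get $p_j\lesssim me^{-(M-m)/m}$. The terms of $K$ with $j>M$ are therefore *negligible*, meaning smaller than every power of $N$, uniformly on $\Omega_N$.

Next we bound $\alpha$ from below. For $j\le m$, let $z$ be the $j$th column of $X\Gamma^{-1}/N$. Then $\|z\|^2\lesssim1/N$ and $z^\top f=\delta_j+O(N^{-1/2})$. From $(z^\top f)^2\le R\,z^\top Qz$ we get
$$\delta_j^2\lesssim(p_j+1/N)\log^2N.$$
By Assumption 4(ii), $\{\delta_j\}$ eventually obeys a linear recurrence with an invertible companion matrix, and it is not eventually zero. Its state vector thus has norm at least $e^{-Cj}$ for large $j$. So some $j\asymp\log N$ has $\delta_j^2\ge N^{-1/2}$, and hence $Np_j\ge1$. By (19),
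$$C_0\log^2N\ge\sum_{i\le j}(\log k_i-1)\ge\binom j2\log\frac1\alpha-Cj.$$
Therefore $\alpha\ge C^{-1}$, and $|\log(Np_i)|\lesssim M$ for all $i\le M$.

It follows that $\Omega_N$ lies in a compact subset of $(0,\infty)\times(0,1)$. On $\mathcal E_0$ it contains every point within $1/N$ of either infimum, so both infima are attained.

*Step 3: the fit determines the hyper-parameters.* Let $\zeta=\zeta(\eta,\eta')=\max_{j\le M}|\log(p_j/p_j')|$. If $\alpha,\alpha'\le e^{-1/(2m)}$, then $|\log\frac{1-\alpha}{1-\alpha'}|\le2m|\log(\alpha/\alpha')|$. Hence (13) gives
$$d/M\lesssim\zeta\lesssim Md.\tag{20}$$
On $\Omega_N$ we also have $\zeta\lesssim M$ and $|\ell-\ell'|\le M\zeta+N^{-10}$.

We claim that, for each fixed $\nu$, the $\nu$th largest singular value satisfies
$$\mathrm{sv}_\nu(H-H')\ge\frac{\zeta}{C_\nu M^3}-N^{-10},\qquad\eta,\eta'\in\Omega_N.\tag{21}$$
Drop the negligible terms of $K$. Put $W=\operatorname{diag}(Np_1,\dots,Np_M)$ and $S=W+\Gamma^{-1}$. The matrix inversion lemma gives $X^\top Q^{-1}X/N=S^{-1}$, so
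$$(I+W)^{-1}S\,\frac{X^\top(H'-H)X}{N}\,S'(I+W')^{-1}=(I+W)^{-1}-(I+W')^{-1}.$$
The factors $(I+W)^{-1}S$ and $S'(I+W')^{-1}$ have bounded norm, and $\|X\|^2/N\lesssim M^2$. It suffices to find $\nu$ diagonal entries on the right of modulus at least $\zeta/(C_\nu M)$.

Let $j_0$ be the first index with $Np_{j_0}\le1$. By Step 2, $2\le j_0\lesssim m$, and $Np_j\in[C_\nu^{-1},1]$ for $j_0\le j\le j_0+\nu$. The function $j\mapsto\log(p_j/p_j')$ is affine on $[1,M]$ with maximum modulus $\zeta$. Its modulus is therefore below $\zeta/(4M)$ at no more than one integer. At least $\nu$ indices in the window provide the required entries, and (21) follows.

By Lemma 1 with $\varepsilon=N^{-10}$, there are at most $N^{C_2}$ representatives in $\Omega_N$ that approximate every $H(\eta)$, $\eta\in\Omega_N$, within $2N^{-10}$. By (21) with $\nu=1$, each point is within $\zeta\le N^{-9}$ of its representative.

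Fix $0<\kappa<1/10$. Consider two representatives with $\zeta\ge1/N$. The coordinates of $Y$ along the leading $\nu$ singular vectors of $H-H'$ are independent, with densities below one. Hence
$$\Pr\big(\|(H-H')Y\|\le N^{-\kappa}\zeta\big)\le(C_\nu M^3N^{-\kappa})^\nu.$$
Choose $\nu$ with $\nu\kappa>2C_2+6$ and take a union bound. We obtain $\mathcal E\subset\mathcal E_0$, of probability at least $1-N^{-4}$, on which
$$\zeta(\eta,\eta')\le N^\kappa\|(H-H')Y\|+2/N\quad\text{for all }\eta,\eta'\in\Omega_N.\tag{22}$$

*Step 4: upper bounds.* On $\mathcal E$, Lemma 3, the bound on $|\ell-\ell'|$ and (22) give $\mathcal G\le N^{2\kappa-1/2}\Delta+4/N$. By Lemma 4, the finite number $\bar\Delta=\mathbb E[1_{\mathcal E}\Delta]$ satisfies
$$\bar\Delta^2\lesssim(N^{2\kappa-1/2}\bar\Delta+1/N)\log^2N.$$
Thus $\bar\Delta\le N^{3\kappa-1/2}$, and $\Delta\le N^{4\kappa-1/2}$ with probability tending to one. Since $\kappa$ is arbitrary, (20) and (22) give the upper bound in (8a).

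In $\widehat\theta=\sum_jp_j(x_j^\top Q^{-1}Y)\mathbf 1_j$, the terms with $j>M$ are negligible. The others are supported on the first $M$ coordinates, where the Gram matrix is comparable to $NI$. Hence $\|\widehat\theta_{\rm gml}-\widehat\theta_{\rm eb}\|\lesssim\Delta/\sqrt N+N^{-10}$, which proves (8b).

*Step 5: lower bounds.* Let $\Pi$ be the orthogonal projection onto the range of $X$. We work on $\mathcal E_0\cap\{\|\Pi V\|^2\le2M\}$, whose probability tends to one. We claim that, for any $\tilde s>0$ and any minimizer $\tilde\eta$ of $\mathscr C_{\rm eb}(\cdot,\tilde s)$,
$$\min(1,|\tilde s-1|)\lesssim M^2d(\tilde\eta,\widehat\eta_{\rm eb})+N^{-10}.\tag{23}$$
We may assume $d\le M^{-2}$. Then $\tilde\eta$ is interior, (20) applies, $\zeta\le1$, and the terms with $j>M$ are negligible for $\tilde\eta$ too. Put $F=Y^\top Q^{-1}KQ^{-1}Y$. Stationarity in $c$ gives
$$F(\tilde\eta)=\tilde s\operatorname{Tr}H(\tilde\eta),\qquad F_e=\operatorname{Tr}H_e.\tag{24}$$

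After dropping the negligible terms, $\Pi$ commutes with $Q$, and $Y$ can be replaced by $\Pi Y$ in $F$. Join the two sets of weights $\log p_j$, $j\le M$, by a straight path on $[0,1]$. Along it, $-\zeta K\preceq\dot K\preceq\zeta K$ and $Q\succeq e^{-1}Q_e$. Therefore $|\operatorname{Tr}\dot H|\le M\zeta$ and
$$|\dot F|\le3\zeta(\Pi Y)^\top Q^{-1}\Pi Y\lesssim\zeta(1+R_e+\|\Pi V\|^2)\lesssim M\zeta.$$
Also $\operatorname{Tr}H(\tilde\eta)\gtrsim1$, by (19) with $j=1$. Subtracting the equations (24) and using (20) proves (23).

For GML, take $\tilde s=\hat s$. Then (7) and (23) give the lower bound in (8a). For EBLS, $(N-n)\tilde s$ is chi-squared with $N-n$ degrees of freedom. Thus $\Pr(\sqrt{N-n}\,|\tilde s-1|\le x)\to0$ as $x\to0$, uniformly in $N-n\ge1$. This gives (8c). ∎

### F. Proof of Proposition 2

Here $\Phi=I$ and $K=c\operatorname{diag}(w_t)$ with $w_t=e^{-t/T}$. Since $R=0$ at $c=0$, we have $D=2\log N$. For small $\tau$, Lemma 3 applies. With (11) and (16), it shows that both estimates have $h=\sqrt Nc\lesssim\sqrt{\log N}$ on $\mathcal E_0$.

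Let $\bar w$ be the mean of the $w_t$. Put $w_{1t}=w_t$ and $w_{2t}=w_t-\bar w$, and define
$$Z_i=\frac1{\sqrt N}\sum_tw_{it}(V_t^2-1),\qquad m_i=\frac1N\sum_tw_{it}^2,$$
where $V_t$ now denotes the $t$th entry of $V$. Uniformly in this range of $h$, Taylor expansion shows that the EB criterion, minus its value at $c=0$, is $-hZ_1+h^2m_1/2+o_p(1)$.

The GML criterion is unchanged when $Q$ is divided by $1+c\bar w$. After this division, $q-\|V\|^2=-hZ_2+h^2m_2+o_p(1)$ and $\ell=-h^2m_2/2+o(1)$. So the GML criterion, minus its value at $c=0$, is $-hZ_2+h^2m_2/2+o_p(1)$.

The $m_i$ have positive limits, so the two estimates of $h$ are $\max(Z_i,0)/m_i+o_p(1)$. The pair $(Z_1,Z_2)$ has a nondegenerate Gaussian limit. Hence $\Pr(Z_1<0,Z_2>1)$ stays bounded away from zero. Since $\Delta\gtrsim|\widehat c_{\rm gml}-\widehat c_{\rm eb}|\,\|V\|$ on $\mathcal E_0$, the claim follows. ∎

### G. Proof of Theorem 3

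All statements hold almost surely. Kolmogorov's strong law gives $\Phi^\top V/N\to0$. Hence $\widehat\theta^{\rm ls}\to\theta_0$ and $s_l:=\widehat\sigma^2_{\rm ls}\to\sigma^2$. Write $\theta=\widehat\theta^{\rm ls}$, $s_g=\widehat\sigma^2_{\rm gml}$, $E=(\Phi^\top\Phi)^{-1}$ and $S=P+E$. As in [10, Proposition 2],
$$q=(N-n)s_l+\theta^\top S^{-1}\theta,\qquad\ell=\log\det S+\log\det(\Phi^\top\Phi).\tag{25}$$
In particular, $s_g\to\sigma^2$.

At $\widehat\eta_{\rm gml}$, stationarity in $c$ reads $\theta^\top S^{-1}PS^{-1}\theta=s_g\operatorname{Tr}(S^{-1}P)$. Substituting $P=S-E$ and using (25) gives the exact identity
$$(N-n)(s_g-s_l)=\theta^\top S^{-1}\theta-ns_g=\theta^\top S^{-1}ES^{-1}\theta-s_g\operatorname{Tr}(S^{-1}E).$$
Since $NE\to\Sigma^{-1}$ and $S\to P_*$, the first limit in (9a) follows.

Now define, for symmetric $Z$,
$$\Psi(\xi,\theta,Z)=\theta^\top(P(\xi)+Z)^{-1}\theta+\log\det(P(\xi)+Z).$$
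By (25), $\mathscr C_{\rm eb}((c,\lambda),s)$ equals $\Psi((sc,\lambda),\theta,sE)$ up to terms free of $(c,\lambda)$. Thus $\xi_g=(s_g\widehat c_{\rm gml},\widehat\lambda_{\rm gml})$ and $\xi_l=(s_l\widehat c_{\rm ebls},\widehat\lambda_{\rm ebls})$ are critical points of $\Psi(\cdot,\theta,s_gE)$ and $\Psi(\cdot,\theta,s_lE)$, respectively.

Both tend to $(\sigma^2c^*,\lambda^*)$, a nondegenerate critical point of $\Psi(\cdot,\theta_0,0)$. By the implicit function theorem, the nearby critical point is unique and Lipschitz in $(\theta,Z)$. Hence
$$\|\xi_g-\xi_l\|=O(|s_g-s_l|\,\|E\|)=O(N^{-3}).$$
This proves the claim for $\lambda$. It also gives
$$\widehat c_{\rm gml}-\widehat c_{\rm ebls}=-\widehat c_{\rm ebls}(s_g-s_l)/s_g+O(N^{-3}),$$
and so the second limit in (9a). Finally, $\widehat\theta(\eta)=\theta-ES^{-1}\theta$ has derivative $O(1/N)$ near $\eta^*$, which completes (9b). ∎

## References

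[1] G. Pillonetto and G. De Nicolao, "A new kernel-based approach for linear system identification," *Automatica*, vol. 46, pp. 81–93, 2010.

[2] T. Chen, H. Ohlsson, and L. Ljung, "On the estimation of transfer functions, regularizations and Gaussian processes–Revisited," *Automatica*, vol. 48, pp. 1525–1535, 2012.

[3] T. Chen, "On kernel design for regularized LTI system identification," *Automatica*, vol. 90, pp. 109–122, 2018.

[4] T. Chen and M. S. Andersen, "On semiseparable kernels and efficient implementation for regularized system identification and function estimation," *Automatica*, vol. 132, 109682, 2021.

[5] F. Matti, M. S. Andersen, T. Chen, and D. Kressner, "Kernel-based linear system identification using augmented Krylov subspaces," arXiv:2605.08362, 2026.

[6] B. Mu, T. Chen, and L. Ljung, "On asymptotic properties of hyperparameter estimators for kernel-based regularization methods," *Automatica*, vol. 94, pp. 381–395, 2018.

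[7] Y. Ju, B. Mu, L. Ljung, and T. Chen, "Asymptotic theory for regularized system identification Part I: Empirical Bayes hyper-parameter estimator," *IEEE Transactions on Automatic Control*, vol. 68, pp. 7224–7239, 2023; arXiv:2209.12231.

[8] Y. Ju, B. Wahlberg, and H. Hjalmarsson, "Excess mean squared error of empirical Bayes estimators," arXiv:2503.11863, 2025.

[9] G. Wahba, "A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem," *Annals of Statistics*, vol. 13, pp. 1378–1402, 1985.

[10] M. Zhang, T. Chen, and B. Mu, "Asymptotic properties of generalized maximum likelihood hyper-parameter estimator for regularized system identification," in *Proceedings of the 63rd IEEE Conference on Decision and Control*, 2024.

[11] L. H. Dicker and M. A. Erdogdu, "Maximum likelihood for variance estimation in high-dimensional linear models," in *Proceedings of AISTATS*, 2016.

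[12] X. Hu and X. Li, "Misspecification analysis of high-dimensional random effects models for estimation of signal-to-noise ratios," arXiv:2202.06400.

[13] W. H. Wong and X. Shen, "Probability inequalities for likelihood ratios and convergence rates of sieve MLEs," *Annals of Statistics*, vol. 23, pp. 339–362, 1995.

[14] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM Journal on Matrix Analysis and Applications*, vol. 38, pp. 1227–1248, 2017.

[15] S. Chatterjee, *Superconcentration and Related Topics*. Springer, 2014.

[16] A. Block, M. Bun, R. Desai, A. Shetty, and Z. S. Wu, "Oracle-efficient differentially private learning with public data," in *Advances in Neural Information Processing Systems*, vol. 37, 2024.

[17] H. Ota, "Sharp bounds for near-maximizers of Gaussian processes," arXiv:2611.16233, 2026.

[18] D. J. C. MacKay, "Bayesian interpolation," *Neural Computation*, vol. 4, pp. 415–447, 1992.

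[19] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Transactions of the American Mathematical Society*, vol. 133, pp. 167–178, 1968.

[20] R. Pollack and M.-F. Roy, "On the number of cells defined by a set of polynomials," *Comptes Rendus de l'Académie des Sciences, Série I*, vol. 316, pp. 573–577, 1993.

[21] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Annals of Statistics*, vol. 28, pp. 1302–1338, 2000.
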